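\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\def\S{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}_+}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{\bf The Dimension Cost of the Uncorrected Mont\'ee on Generalized Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $d,k,\kappa$ be positive integers and let $0<\theta<\pi$. The $\kappa$-fold spherical Mont\'ee carries isotropic positive definite functions from $\S^{d+2\kappa}\times\R^k$ to $\S^d\times\R^k$ once a correction is added, but a nonzero correction destroys local support. We consider the least dimension $N$ such that no correction is needed for any isotropic positive definite function on $\S^N\times\R^k$ that vanishes beyond geodesic distance $\theta$ on the sphere. For fixed $\theta$ and $d+\kappa\to\infty$, we prove that
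$$
N\sim\frac{d+2\kappa+2\sin(\theta/2)\sqrt{\kappa(d+\kappa)}}{\cos^2(\theta/2)}.
$$
We also show that $N\ge d+2\kappa+1$ always, and that for $d=2$ equality holds exactly when $\theta\le\pi/(\kappa+1)$. The lower bounds persist for smooth, compactly supported, nonnegative functions, although nonnegative functions on the sphere alone never need a correction.
\end{abstract}

\section{Introduction}

\subsection{Context}

This paper is concerned with the limits of dimension walks on generalized spaces, that is, on products of a sphere with a Euclidean space. \citet{LPP} show that integrating a positive definite function on $\S^{d+2\kappa}\times\R^k$ a number $\kappa$ of times in the spherical variable, and then adding a bounded function $H^\kappa$, gives a positive definite function on $\S^d\times\R^k$. We ask when $H^\kappa$ can be dropped. There are three reasons to ask.

a) A main use of the Mont\'ee is to make a covariance smoother while keeping its support \citep{Wen,Gne}. Local support produces sparse covariance matrices, as in tapering \citep{FGN}.

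b) The correction is a polynomial in the spherical variable. Unless it is identically zero, the corrected function is no longer locally supported.

c) No correction arises in Euclidean spaces. One might therefore expect that a small support makes it unnecessary on spheres, or that a few extra dimensions do. The first expectation turns out to be false. The second is true for small supports, but at any fixed support the number of extra dimensions grows in proportion to $d+\kappa$.

\subsection{Literature Review}

The Mont\'ee goes back to \citet{Mat}. Its spherical version is due to \citet{BzC17}, who proved that it walks from $\S^{d+2}$ to $\S^d$ up to an additive constant, and that the constant can be omitted for nonnegative functions. \citet[Proposition 3.3]{TZ} gave a necessary and sufficient integral condition for a given function to need no constant in this single step. The recent construction of \citet{Ge} iterates the Mont\'ee after adding a constant that makes the starting function nonnegative. \citet{BS} considered $\S^d\times\R$, and \citet{LPP} treated all iterates on $\S^d\times\R^k$. The weighted fractional integrals of \citet{BzC16} need no constant. They are different operators, and our lower bounds do not concern them. We know of no earlier result that relates the support of a function to the number of dimensions consumed by its unweighted Mont\'ee.

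Our problem reduces to an extremal problem for entire functions of exponential type. It is akin to the problem of \citet{Log}, which \citet{GIT} solved for Jacobi transforms. There the sign is prescribed on a half-line. Here it is known only on a lattice, and the parameters are unbounded.

Several ingredients are borrowed. Our examples have the form of Logan's extremal functions and are built from a Dirichlet problem, as in \citet{Yud}. Placing nodes at pairs of consecutive integers is a device from discrete moment problems \citep{Pre,PYY}, and we distribute the pairs according to the classical WKB count of eigenvalues. For small supports we use an $L^1$ concentration argument in the manner of \citet{DS}.

\subsection{The Problem, and Our Contribution}

Given a support radius $\theta$, we look for the least dimension from which $\kappa$ uncorrected steps always reach $\S^d\times\R^k$. We find it asymptotically for every fixed $\theta\in(0,\pi)$ as $d+\kappa\to\infty$, with matching upper and lower bounds. In particular, for fixed $d$ and large $\kappa$, a step costs on average $2/(1-\sin(\theta/2))$ dimensions instead of two. We also find the largest radius for which one spare dimension is enough. We do so exactly for $d=2$, and within a factor $2\pi$ for every $d$.

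Section 2 collects notation and known facts. Section 3 recalls the operators and defines the critical dimension. Section 4 states the results, and Appendix A contains the proofs.

\section{Notations and Background}

We write $\Z=\{0,1,2,\dots\}$. The class $\cP(\S^d\times\R^k)$ consists of the continuous functions $\varphi:[-1,1]\times[0,\infty)\to\R$ for which the kernel
$$
\big((\xi,y),(\xi',y')\big)\mapsto\varphi\big(\langle\xi,\xi'\rangle,\|y-y'\|\big)
$$
is positive definite, not necessarily strictly, on $\S^d\times\R^k$. The classes $\cP(\S^d)$ and $\cP(\R^k)$ are defined likewise. All of them shrink as the dimensions grow, and are closed under sums, products and continuous pointwise limits. For $0<\theta<\pi$, the symbols $\cP_\theta(\S^d\times\R^k)$ and $\cP_\theta(\S^d)$ denote the subclasses of functions that vanish whenever the spherical variable satisfies $x\le\cos\theta$. We call $\theta$ the \emph{range}.

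Let $C_n^\lambda$ be the Gegenbauer polynomials, with $C_n^0(\cos s)=\cos ns$. The $d$-Schoenberg coefficients of a continuous function on $[-1,1]$ are those of its orthogonal expansion in the $C_n^{(d-1)/2}$. The function belongs to $\cP(\S^d)$ if and only if they are nonnegative, in which case the expansion converges absolutely and uniformly \citep{Sch}. The coefficients of $\varphi(\cdot,t)$, as functions of $t$, are the $d$-Schoenberg functions of $\varphi$. By \citet[Theorem 3.3]{BP}, a continuous $\varphi$ belongs to $\cP(\S^d\times\R^k)$ if and only if these all belong to $\cP(\R^k)$. The summability required there follows from Schoenberg's theorem applied to $\varphi(\cdot,0)$.

\subsection{Some Useful Facts}

The formulas below can be found in \citet[Chapter IV]{Sze} and \citet[Sections 18.10 and 18.18]{DLMF}. Let $\lambda>0$. On $[-1,1]$,
\begin{equation}\label{eq-basic}
|C_n^\lambda|\le C_n^\lambda(1)=\frac{(2\lambda)_n}{n!},\qquad (C_n^\lambda)'=2\lambda C_{n-1}^{\lambda+1},\qquad (C_n^0)'=nC_{n-1}^1.
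\end{equation}
The squared norm of $C_n^\lambda$ for the weight $(1-x^2)^{\lambda-1/2}$ is $C_n^\lambda(1)/(n+\lambda)$ times a constant independent of $n$. Mehler's formula states that, with $c_\lambda>0$,
\begin{equation}\label{eq-mehler}
\frac{C_n^\lambda(\cos s)}{C_n^\lambda(1)}=c_\lambda(\sin s)^{1-2\lambda}\int_0^s\cos\big((n+\lambda)u\big)(\cos u-\cos s)^{\lambda-1}du,\qquad 0<s<\pi.
\end{equation}
For $0<\mu<\lambda$, Gegenbauer's connection formula is
\begin{equation}\label{eq-conn}
C_n^\lambda=\sum_{\substack{\ell,i\in\Z\\ \ell+2i=n}}\frac{\ell+\mu}{\mu}\,\frac{(\lambda)_{\ell+i}\,(\lambda-\mu)_i}{(\mu+1)_{\ell+i}\;i!}\,C_\ell^\mu.
\end{equation}
It also holds for $\mu=0$, if $(\ell+\mu)/\mu$ is replaced by $1$ for $\ell=0$ and by $2$ for $\ell\ge1$.

For $\tau>0$, let $\cE_\tau$ be the space of even entire functions $F$, real on $\R$, such that $(1+|z|)^m e^{-\tau|\im z|}|F(z)|$ is bounded for every $m$. We use the following Paley--Wiener property. Let $p\ge2$ be an integer, $\lambda=(p-1)/2$, $\tau<\pi$ and $F\in\cE_\tau$. Then
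\begin{equation}\label{eq-PW}
\psi_F:=\sum_{n=0}^\infty(n+\lambda)F(n+\lambda)\,C_n^\lambda\quad\text{is $C^\infty$ on $[-1,1]$ and vanishes on $[-1,\cos\tau]$.}
\end{equation}
Indeed, $\psi_F$ is a multiple of the kernel of $F(\sqrt{\lambda^2-\Delta})$ on $\S^p$. This operator is a superposition of the wave operators $\cos(u\sqrt{\lambda^2-\Delta})$ with $|u|\le\tau$, and waves travel at unit speed \citep[see][]{CGT}.

Finally, take a smooth zonal function on a sphere that is positive on an open cap of radius $\theta/2$ and zero elsewhere. We write $g_\theta$ for its spherical convolution with itself. This is a $C^\infty$ member of the class $\cP_\theta$ of that sphere, and it is positive on $(\cos\theta,1]$.

\section{An Account of the {\em Mont\'ee} and its Correction}

The Mont\'ee of \citet{BzC17} is $If(x)=\int_{-1}^xf(u)\,du$. On generalized spaces, \citet{LPP} work with
$$
I_1\varphi(x,t)=\int_{-1}^x\varphi(u,t)\,du,\qquad I_3\varphi(x,t)=\int_t^\infty\!\!\int_{-1}^x v\,\varphi(u,v)\,du\,dv.
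$$
Let $\varphi\in\cP(\S^{d+2\kappa}\times\R^k)$. Their Theorem 4.3 shows that the $d$-Schoenberg functions of $I_1^\kappa\varphi$ with index at least $\kappa$ are positive definite. Their Corollary 4.4 repairs the first $\kappa$ by adding $H^\kappa$, which is a polynomial in $x$ of degree less than $\kappa$. Their quasi Mont\'ee operators differ from $I_1^\kappa\varphi$ by polynomials of the same kind, and $I_3^\kappa$ is treated similarly.

\subsection{The Uncorrected Mont\'ee on Generalized Spaces}

The operator $I_1^\kappa$ itself preserves the range. For positive integers $d,k,\kappa$ and $0<\theta<\pi$, we define the \emph{critical dimension}
$$
N(d,\kappa,\theta):=\inf\Big\{D\in\{1,2,\dots\}:\ I_1^\kappa\,\cP_\theta(\S^D\times\R^k)\subset\cP(\S^d\times\R^k)\Big\}.
$$
The inclusion holds for every $D\ge N(d,\kappa,\theta)$, and $N$ is nondecreasing in $d$ and in $\theta$. The next statement explains why $k$ is absent from the notation.

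\begin{prop}\label{p-k}
For every $k$, we have $D\ge N(d,\kappa,\theta)$ if and only if $I^\kappa\cP_\theta(\S^D)\subset\cP(\S^d)$.
\end{prop}

\section{Uncorrected Walks into the Class $\cP(\S^d\times\R^k)$}

Throughout this section, $d,k,\kappa$ are positive integers and $0<\theta<\pi$. All proofs are in Appendix A.

\subsection{Fixed Range}

Our main result covers all relative sizes of $d$ and $\kappa$.

\begin{thm}\label{t-main}
The number $N(d,\kappa,\theta)$ is always finite. For fixed $\theta$, as $d+\kappa\to\infty$,
\begin{equation}\label{eq-main}
N(d,\kappa,\theta)=\big(1+o(1)\big)\,\frac{d+2\kappa+2\sin(\theta/2)\sqrt{\kappa(d+\kappa)}}{\cos^2(\theta/2)}.
\end{equation}
\end{thm}

Two special cases follow at once.

\begin{cor}
With the other two parameters fixed,
$$
\lim_{\kappa\to\infty}\frac{N(d,\kappa,\theta)}{\kappa}=\frac{2}{1-\sin(\theta/2)},\qquad
\lim_{d\to\infty}\frac{N(d,\kappa,\theta)}{d}=\frac1{\cos^2(\theta/2)}.
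$$
\end{cor}

\begin{rem}
Take $\theta=\pi/2$, so that the support is a hemisphere. A long walk then costs about $4+2\sqrt2$ dimensions per step. In high dimensions, a single step costs about half of all the dimensions.
\end{rem}

\subsection{One Spare Dimension}

No range is small enough to allow an uncorrected walk from dimension $d+2\kappa$. One more dimension is enough up to a range of order $1/\sqrt{\kappa(d+\kappa)}$.

\begin{thm}\label{t-one}
The following assertions hold.
\begin{enumerate}
\item[(i)] $N(d,\kappa,\theta)\ge d+2\kappa+1$.
\item[(ii)] Equality holds in (i) if $\theta\sqrt{\kappa(d+\kappa)}\le1/2$.
\item[(iii)] The inequality in (i) is strict if $\theta\sqrt{\kappa(d+\kappa)}\ge\pi$.
\end{enumerate}
\end{thm}

For $\S^2$, the case of most interest in geostatistics, we obtain the exact threshold.

\begin{thm}\label{t-two}
The operator $I_1^\kappa$ maps $\cP_\theta(\S^{2\kappa+3}\times\R^k)$ into $\cP(\S^2\times\R^k)$ if and only if
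$$
\theta\le\frac{\pi}{\kappa+1}.
$$
\end{thm}

\subsection{Nonnegative Functions, and the Operator $I_3$}

If $f\in\cP(\S^{d+2\kappa})$ is nonnegative, then $I^\kappa f\in\cP(\S^d)$, by repeated use of Theorem 2.2 in \citet{BzC17}. One Euclidean dimension is enough to remove this advantage.

\begin{thm}\label{t-pos}
Let $0<\tau<\theta$ and $D<N(d,\kappa,\tau)$. There is a nonnegative, compactly supported, $C^\infty$ function $\varphi\in\cP_\theta(\S^D\times\R^k)$ with $I_1^\kappa\varphi\notin\cP(\S^d\times\R^k)$. Moreover, Theorems \ref{t-main}, \ref{t-one} and \ref{t-two} remain true when $\cP_\theta$ is restricted to its nonnegative, compactly supported, $C^\infty$ members.
\end{thm}

The same critical dimension governs the walk in both factors.

\begin{thm}\label{t-I3}
Let $k>2\kappa$. The operator $I_3^\kappa$ maps all compactly supported members of $\cP_\theta(\S^D\times\R^k)$ into $\cP(\S^d\times\R^{k-2\kappa})$ if and only if $D\ge N(d,\kappa,\theta)$.
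\end{thm}

\appendix
\section*{Appendix A}
\stepcounter{section}

\begin{proof}[{\bf Proof of Proposition \ref{p-k}}]
Necessity follows by taking $\varphi(x,t)=f(x)$. For sufficiency, let $\varphi\in\cP_\theta(\S^D\times\R^k)$, and take finitely many $y_i\in\R^k$ and $c_i\in\R$. The function $f(x)=\sum_{i,i'}c_ic_{i'}\varphi(x,\|y_i-y_{i'}\|)$ belongs to $\cP_\theta(\S^D)$, so the $d$-Schoenberg coefficients of $I^\kappa f$ are nonnegative. Since the $y_i$ and $c_i$ are arbitrary, the $d$-Schoenberg functions of $I_1^\kappa\varphi$ belong to $\cP(\R^k)$.
\end{proof}

We now fix the notation for three lemmas. The integer $j\ge1$ counts the spare dimensions, and
$$
D=d+2\kappa+j,\quad a=\frac j2,\quad \mu=\frac{d-1}2,\quad \lambda=a+\mu,\quad Z=\lambda+\kappa,\quad K=\sqrt{\kappa(\kappa+2\lambda)}.
$$
Thus $Z=(D-1)/2$ and $K^2=Z^2-\lambda^2$. For $\ell\in\Z$, put $b=\mu+\ell$ and $\Lambda_\ell=a+b+2\Z$, and define
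\begin{equation}\label{eq-omega}
\omega_\ell(a+b+2i)=(a+b+2i)\,\frac{\Gamma(i+a)\,\Gamma(i+a+b)}{\Gamma(i+1)\,\Gamma(i+b+1)},\qquad
L_\ell(F)=\sum_{z\in\Lambda_\ell}\omega_\ell(z)F(z).
\end{equation}
We call $F$ \emph{admissible} if $F\ge0$ on $Z+\Z$.

\begin{lem}\label{l-red}
(i) Suppose that, for some $\tau>\theta$, we have $L_\ell(F)\ge0$ for all $0\le\ell<\kappa$ and all admissible $F\in\cE_\tau$. Then $N(d,\kappa,\theta)\le D$.

(ii) If $\tau<\pi$ and $L_0(F)<0$ for some admissible $F\in\cE_\tau$, then $N(d,\kappa,\tau)>D$.
\end{lem}

\begin{proof}
Suppose that the series $\psi_F$ in \eqref{eq-PW} converges absolutely at $x=1$. The coefficients in \eqref{eq-conn} are positive, so we may substitute and rearrange. It follows that $L_\ell(F)$ converges absolutely and is a positive multiple of the $\ell$-th $d$-Schoenberg coefficient of $\psi_F$.

(i) Let $f=\sum_n\beta_nC_n^{\lambda+\kappa}\in\cP_\theta(\S^D)$ and $\psi=I^\kappa f$. By \eqref{eq-basic}, the ratios $C_{n+r}^{\lambda+\kappa-r}(1)/C_n^{\lambda+\kappa}(1)$, $0\le r\le\kappa$, are bounded in $n$. Hence $\sum_n\beta_nC_{n+\kappa}^\lambda/(2^\kappa(\lambda)_\kappa)$ converges uniformly with its first $\kappa$ derivatives, and differs from $\psi$ by a polynomial of degree less than $\kappa$. Thus
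\begin{equation}\label{eq-psi}
\psi=\sum_nc_nC_n^\lambda,\qquad \sum_n|c_n|C_n^\lambda(1)<\infty,\qquad c_n\ge0\ \text{ for } n\ge\kappa.
\end{equation}
Orthogonality and \eqref{eq-mehler} give $c_n=(n+\lambda)F(n+\lambda)$, where $F(z)$ is a positive constant times
$$
\int_0^\theta\psi(\cos s)\sin s\int_0^s\cos(zu)(\cos u-\cos s)^{\lambda-1}du\,ds.
$$
This $F$ is even, entire and admissible, and $F(z)=O(e^{\theta|\im z|})$. Let $B$ be the Fourier transform of a smooth even probability density supported in $[-1/2,1/2]$. For small $\varepsilon>0$, the function $F(z)B(\varepsilon z)^2$ is an admissible member of $\cE_\tau$. Letting $\varepsilon\to0$, dominated convergence gives $L_\ell(F)\ge0$ for $\ell<\kappa$. For $\ell\ge\kappa$ the same is true because $\Lambda_\ell\subset Z+\Z$. So $\psi\in\cP(\S^d)$, and Proposition \ref{p-k} applies.

(ii) Let $f$ be the $\kappa$-th derivative of $\psi_F$. By \eqref{eq-basic}, \eqref{eq-PW} and admissibility, $f\in\cP_\tau(\S^D)$ and $I^\kappa f=\psi_F$. The $d$-Schoenberg coefficient of $\psi_F$ of index zero is negative.
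\end{proof}

The second lemma produces the examples. Put $W(s)=\sin^{j-1}s\,\cos^ds$. Integrals against $W$ are taken over $[0,\pi/2]$.

\begin{lem}\label{l-ray}
Suppose that a real Lipschitz function $v$ on $[0,\pi/2]$ vanishes on $[\theta/2,\pi/2]$ and satisfies $\int v'^2W<K^2\int v^2W$. Then $N(d,\kappa,\tau)>D$ for some $\tau<\theta$.
\end{lem}

\begin{proof}
By approximation in the Sobolev space $H^1$, we may assume that $v$ is smooth, even, and supported in $[-\tau/2,\tau/2]$ with $\tau<\theta$. Let $\cL u=-(Wu')'/W$ and
$$
u_z(s)={}_2F_1\Big(\frac{\lambda+z}2,\frac{\lambda-z}2;\,a;\,\sin^2s\Big),\qquad 0\le s<\pi/2.
$$
This function is even and entire in $z$. It solves $\cL u_z=(z^2-\lambda^2)u_z$ with $u_z(0)=1$ and $u_z'(0)=0$. For $z=\lambda+2i$ it is the normalized Jacobi polynomial $P_i^{(a-1,\mu)}(\cos2s)/P_i^{(a-1,\mu)}(1)$. So the $u_z$, $z\in\Lambda_0$, form an orthogonal basis of $L^2(W)$, and by \citet[(4.3.3)]{Sze},
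\begin{equation}\label{eq-norm}
\int u_z^2\,W=\frac{\Gamma(a)^2}{2\,\omega_0(z)},\qquad z\in\Lambda_0.
\end{equation}

For complex $z$, write $\eta^2=z^2-\lambda^2$ and $Q=|u_z'|^2+|\eta|^2|u_z|^2$. The differential equation gives
$$
Q'=-2\frac{W'}W|u_z'|^2+2\re\big((|\eta|^2-\eta^2)\,u_z\overline{u_z'}\big)\le(2d\tan s+2|\im\eta|)\,Q.
$$
Since $Q(0)=|\eta|^2$, and $u_z=1$ when $\eta=0$, we obtain
\begin{equation}\label{eq-energy}
|u_z(s)|\le e^{s|\im\eta|}\cos^{-d}s.
\end{equation}
Also $|\im\eta|\le|\im z|+\lambda$, because $(z-\eta)(z+\eta)=\lambda^2$.

Let $G(z)=\int vu_zW$. The operator $\cL$ preserves smooth even functions and their supports, and $(z^2-\lambda^2)^mG(z)=\int(\cL^mv)u_zW$ for every $m$. Hence $G\in\cE_{\tau/2}$, and $F(z)=(z^2-Z^2)G(z)^2$ is an admissible member of $\cE_\tau$. By \eqref{eq-norm} and Parseval's identity,
$$
L_0(F)=\frac{\Gamma(a)^2}2\int v\,(\cL v-K^2v)\,W=\frac{\Gamma(a)^2}2\int(v'^2-K^2v^2)\,W<0.
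$$
Lemma \ref{l-red}(ii) completes the proof.
\end{proof}

The functions $F$ just constructed are nonnegative on the whole half-line $[Z,\infty)$. A general admissible function may be negative between lattice points. The third lemma will show that this freedom does not change the leading order.

\begin{lem}\label{l-lat}
Let $0<\tau/2<\sigma_1<\pi/2$. There is $a_0=a_0(\tau,\sigma_1)$ with the following property. If $a\ge a_0$, $0\le\ell<\kappa$, $b=\mu+\ell$ and
$$
V(s):=\frac{a^2}{\sin^2s}+\frac{b^2}{\cos^2s}\ge Z^2\qquad\text{for }0<s\le\sigma_1,
$$
then $L_\ell(F)\ge0$ for every admissible $F\in\cE_\tau$.
\end{lem}

\begin{proof}
Fix $\sigma,\sigma_0$ with $\tau/2<\sigma<\sigma_0<\sigma_1$, and assume $a\ge1$. We drop the index $\ell$. The letter $c$ denotes positive constants that depend only on $\sigma,\sigma_0,\sigma_1$. The constants implied by $O(\cdot)$ are absolute.

\medskip\noindent{\bf Step 1: the function $V$.} We have $V=(a+b)^2+q^2$, where $q(s)=a\cot s-b\tan s$ and $q'\le-a$. Since $Z>a+b$, the function $q$ has no zero in $(0,\sigma_1]$, so it is positive there. Consequently $V$ decreases on this interval, where it satisfies $V(s)\le a^2/\sin^4s$. Moreover $V(\sigma_0)\ge Z^2+a^2(\sigma_1-\sigma_0)^2$. With $T=\sqrt{V(\sigma_0)}$, this gives
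\begin{equation}\label{eq-T}
a<Z<T\le a/\sin^2\sigma_0,\qquad T-Z\ge ca.
\end{equation}

Let $z>a+b$ and $y=\sin^2s$. Then $y(1-y)(V-z^2)=z^2(y-y_-)(y-y_+)$, where $0<y_-<y_+\le1$ depend on $z$ and satisfy $y_-+y_+=(z^2+a^2-b^2)/z^2$ and $y_-y_+=a^2/z^2$. Therefore
\begin{equation}\label{eq-y}
\frac{z\,ds}{\sqrt{|V-z^2|}}=\frac{dy}{2\sqrt{|(y-y_-)(y-y_+)|}},\qquad
\big(\sqrt{y_+}\pm\sqrt{y_-}\big)^2=\frac{(z\pm a)^2-b^2}{z^2}.
\end{equation}

\medskip\noindent{\bf Step 2: the nodes.} For $t\ge0$ define
$$
\nu(t)=\frac1\pi\int_0^\sigma\sqrt{(t^2-V(s))_+}\,ds.
$$
This function is locally absolutely continuous, vanishes on $[0,T]$ and tends to infinity. By \eqref{eq-y}, for $t>T$,
$$
0\le\nu'(t)\le\frac1{2\pi}\int_{y_-}^{y_+}\frac{dy}{\sqrt{(y-y_-)(y_+-y)}}=\frac12.
$$
For $n\ge1$, let $x_n$ be the first point of $\Lambda$ at which $\nu\ge n$. The lattice $\Lambda$ has step two, so the bound on $\nu'$ gives $T+2\le x_1<x_2<\cdots$. Put
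$$
X=\{x_1-1<x_1<x_2-1<x_2<\cdots\}\subset Z+\Z,\qquad P(z)=\prod_{x\in X}\Big(1-\frac{z^2}{x^2}\Big).
$$
The counting function $n_X(t)=\#(X\cap[0,t])$ satisfies $|n_X-2\nu|\le4$. The function $P$ is positive on $[0,T]$ and has simple zeros, so
\begin{equation}\label{eq-sign}
P'(x_n-1)<0<P'(x_n),\qquad n\ge1.
\end{equation}

\medskip\noindent{\bf Step 3: the size of $P$.} Let $\phi_z(t)=\log|1-z^2/t^2|$ and $U(z)=2\int\phi_z\,d\nu$. We claim that
\begin{equation}\label{eq-atom}
\log|P(z)|=U(z)+O\big(\log(2+|z|)\big)\qquad\text{if }\operatorname{dist}(z,X\cup-X)\ge1/2.
\end{equation}
We may assume $\re z\ge0$, and must estimate $\int_{[1,\infty)}\phi_z\,d(n_X-2\nu)$. On the interval $J=\{t\ge1:|t-z|<1\}$ we have $\phi_z(t)=\log|t-z|+O(\log(2+|z|))$. This interval contains at most two points of $X$, and $2\nu'\le1$, so it contributes $O(\log(2+|z|))$. Outside $J$ we integrate by parts. The boundary terms are of the same order. So is the integral of $|\phi_z'|$, because $|\phi_z'(t)|\le|t-z|^{-1}+3/t$ always, and $|\phi_z'(t)|\le3|z|^2/t^3$ for $t\ge2|z|$. Since $|n_X-2\nu|\le4$, the claim follows.

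For $x\in X$, the function $P(z)/(z-x)$ has no zero in the disc $|z-x|\le1/2$. The mean of $U$ over the boundary of this disc is at least $U(x)$, since $U$ is subharmonic. The mean value property of $\log|P(z)/(z-x)|$ and \eqref{eq-atom} now give
\begin{equation}\label{eq-der}
\log|P'(x)|\ge U(x)-O(\log x),\qquad x\in X.
\end{equation}

Next we compute $U$. For complex $w$ we have $\int_0^\infty\log|1+w^2/u^2|\,du=\pi|\re w|$. By Fubini's theorem and the substitution $t^2=u^2+V(s)$,
\begin{equation}\label{eq-U}
U(z)=2\int_0^\sigma\Big(\re\sqrt{V(s)-z^2}-\sqrt{V(s)}\Big)\,ds,
\end{equation}
where square roots have nonnegative real part. The integrand is at least $-|z|$, and also at least $|\im z|-\sqrt{V(s)}$. We use the first bound for $s<1/|z|$ and the second elsewhere. Since $s\sqrt{V(s)}$ is bounded on $(0,\sigma]$, \eqref{eq-atom} yields
\begin{equation}\label{eq-circ}
|P(z)|\ge|z|^{-M}e^{2\sigma|\im z|}\qquad\text{for all large }|z|\in Z+\tfrac12+\Z.
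\end{equation}
The exponent $M$ depends on $a$ and $b$, but its size will not matter.

\medskip\noindent{\bf Step 4: comparison with the weight.} Let $\Phi(u)=u\log u-u$, with $\Phi(0)=0$. Stirling's formula gives $\log\Gamma(u+1)=\Phi(u)+O(\log(2+u))$ for $u\ge0$. Hence $\log\omega(z)=h(z)+O(\log(2+z))$ on $\Lambda$, where
$$
h(z)=\Phi\Big(\frac{z+a-b}2\Big)+\Phi\Big(\frac{z+a+b}2\Big)-\Phi\Big(\frac{z-a-b}2\Big)-\Phi\Big(\frac{z-a+b}2\Big).
$$
For $z>a+b$, the second identity in \eqref{eq-y} shows that
$$
h'(z)=\frac12\log\frac{(z+a)^2-b^2}{(z-a)^2-b^2}=\log\frac{\sqrt{y_+}+\sqrt{y_-}}{\sqrt{y_+}-\sqrt{y_-}}=\int_0^{y_-}\frac{dy}{\sqrt{(y_--y)(y_+-y)}}.
$$
On the other hand, $V$ decreases on $(0,\sigma]$, so \eqref{eq-U} and \eqref{eq-y} give
$$
U'(z)=-\int_0^{\min(y_-,\,\sin^2\sigma)}\frac{dy}{\sqrt{(y_--y)(y_+-y)}}.
$$
The two integrands agree and are at least one. Therefore $(h+U)'\ge(y_--\sin^2\sigma)_+$. In particular $h+U$ is nondecreasing on $[a+b,\infty)$. For $Z\le z\le T$ we have $V\ge z^2$ on $(0,\sigma_0]$, so $y_-\ge\sin^2\sigma_0$. By \eqref{eq-T}, the function $h+U$ increases by at least $ca$ between $Z$ and $T$.

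Combining this with \eqref{eq-atom} and \eqref{eq-der}, we find an absolute integer $m\ge1$ such that
\begin{equation}\label{eq-ratio}
\frac{\omega(\zeta)P(\zeta)}{\omega(x_n)P'(x_n)}\le x_n^{2m}e^{-ca}\qquad\text{for all }n\ge1\text{ and }\zeta\in\Lambda,\ \zeta<Z.
\end{equation}

\medskip\noindent{\bf Step 5: interpolation.} Let $F\in\cE_\tau$ be admissible, and put $S(z)=\big(\sin(z/Z)/(z/Z)\big)^{2m}$. If $a_0$ is large, then $\tau+2m/Z\le2\sigma$, and so $FS\in\cE_{2\sigma}$. Fix $\zeta\in\Lambda$ with $\zeta<Z$. The integrals of
$$
\frac{z\,F(z)S(z)}{(z^2-\zeta^2)P(z)}
$$
over the circles in \eqref{eq-circ} tend to zero. By the residue theorem,
$$
F(\zeta)S(\zeta)=-P(\zeta)\sum_{x\in X}\frac{2x}{x^2-\zeta^2}\,\frac{F(x)S(x)}{P'(x)}.
$$
We have $FS\ge0$ on $X$. By \eqref{eq-sign}, the nodes $x_n-1$ contribute nonnegative amounts to the right side, so we may discard them. This is the purpose of the pairing, since these nodes lie outside $\Lambda$ and carry no weight in $L(F)$.

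At the remaining nodes, $2x_n/(x_n^2-\zeta^2)\le1$ and $S(x_n)/S(\zeta)\le(2Z/x_n)^{2m}$. So \eqref{eq-ratio} gives
$$
\omega(\zeta)F(\zeta)\ge-(2Z)^{2m}e^{-ca}\sum_{n\ge1}\omega(x_n)F(x_n).
$$
There are at most $Z$ such points $\zeta$, and all other terms of $L(F)$ are nonnegative. Hence
$$
L(F)\ge\big(1-Z(2Z)^{2m}e^{-ca}\big)\sum_{n\ge1}\omega(x_n)F(x_n).
$$
By \eqref{eq-T}, the first factor is positive once $a_0$ is large enough.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t-main}}]
Let $r=\sqrt{\kappa(\kappa+2\mu)}$, so that $K^2=r^2+2\kappa a$. For $0<s<\pi/2$ put
$$
a_*(s)=\frac{(\mu+\kappa)\sin^2s+r\sin s}{\cos^2s}.
$$
For fixed $s$, this tends to infinity with $d+\kappa$. As a function of $a\ge0$, the difference $a\cot s-\mu\tan s-K$ is convex, and it is negative at $a=0$. It vanishes at $a=a_*(s)$, where $a\cot s-\mu\tan s$ and $K$ both equal $(\kappa\sin s+r)/\cos s$. Thus
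\begin{equation}\label{eq-thr}
a\cot s-\mu\tan s-K\quad\text{has the sign of}\quad a-a_*(s).
\end{equation}

\noindent{\bf Upper bound.} Fix $\tau,\sigma_1$ with $\theta/2<\tau/2<\sigma_1<\pi/2$, and take $j=\lceil2a_*(\sigma_1)\rceil$. For $0<s\le\sigma_1$ and $b\ge\mu$, \eqref{eq-thr} gives
$$
\frac{a^2}{\sin^2s}+\frac{b^2}{\cos^2s}\ge\lambda^2+(a\cot s-\mu\tan s)^2\ge\lambda^2+K^2=Z^2.
$$
For large $d+\kappa$, Lemma \ref{l-lat} applies to all $\ell<\kappa$. By Lemma \ref{l-red}(i),
\begin{equation}\label{eq-up}
N(d,\kappa,\theta)\le d+2\kappa+\lceil2a_*(\sigma_1)\rceil.
\end{equation}
Since $N$ is nondecreasing in $d$, it is finite for all $d$ and $\kappa$.

\medskip\noindent{\bf Lower bound.} Fix $0<s_0<s_1<s_2<\theta/2$, and take $j=\lfloor2a_*(s_0)\rfloor$. Both $a$ and $K$ tend to infinity with $d+\kappa$. Put $\rho=\tan s_0/\tan s_1<1$ and $m=\max(0,\,a\cot^2s_1-\mu)$. By \eqref{eq-thr},
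$$
a\cot s_1-\mu\tan s_1\le\rho\,(a\cot s_0-\mu\tan s_0)\le\rho K,
$$
and so $m\tan s_1\le\rho K$. Fix a smooth function $\chi$ with $0\le\chi\le1$, equal to one on $[0,s_2]$ and to zero on $[\theta/2,\pi/2]$. Let $v(s)=\chi(s)\cos^ms$.

Consider the probability measure on $[0,\pi/2]$ with density proportional to $W(s)\cos^{2m}s$. Under it, $\sin^2s$ has the beta distribution with parameters $a$ and $\mu+m+1$. Its mean is at most $\sin^2s_1$ and its variance is at most $1/(4a)$, so $\Pr(s\le s_2)\to1$. The mean of $\tan^2s$ is $a/(\mu+m)\le\tan^2s_1$. Since $|v'|\le(m\tan s+\|\chi'\|_\infty)\cos^ms$, Minkowski's inequality gives
$$
\left(\frac{\int v'^2W}{\int v^2W}\right)^{1/2}\le\frac{\rho K+\|\chi'\|_\infty}{\Pr(s\le s_2)^{1/2}}<K
$$
for large $d+\kappa$. By Lemma \ref{l-ray},
\begin{equation}\label{eq-low}
N(d,\kappa,\theta)>d+2\kappa+\lfloor2a_*(s_0)\rfloor.
\end{equation}

The quantity $d+2\kappa+2a_*(\theta/2)$ differs from the fraction in \eqref{eq-main} by an amount bounded in terms of $\theta$ alone. The functions $a_*(s)/(d+\kappa)$ are equicontinuous at $s=\theta/2$. The theorem follows by letting $\sigma_1$ and $s_0$ tend to $\theta/2$ in \eqref{eq-up} and \eqref{eq-low}.
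\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t-one}}]
(i) Take $g_\theta$ on $\S^d$. Its $d$-Schoenberg coefficients $\beta_n$ are nonnegative and decay rapidly, and $\beta_0>0$. Let $\psi=-\Delta g_\theta-\kappa(\kappa+d-1)g_\theta$, where $\Delta=(1-x^2)\partial_x^2-d\,x\,\partial_x$. This function vanishes for $x\le\cos\theta$, and its coefficients are
$$
\big(n(n+d-1)-\kappa(\kappa+d-1)\big)\beta_n.
$$
They are nonnegative for $n\ge\kappa$ and negative for $n=0$. By \eqref{eq-basic}, $f=\psi^{(\kappa)}$ belongs to $\cP_\theta(\S^{d+2\kappa})$, whereas $I^\kappa f=\psi\notin\cP(\S^d)$.

\medskip
In the rest of the proof $j=1$, so that $a=1/2$, $W=\cos^d$ and $K^2=\kappa(d+\kappa)$.

\medskip
(ii) Choose $\tau>\theta$ with $\tau K\le0.505$. We verify the hypothesis of Lemma \ref{l-red}(i). Replacing $(d,\kappa,\ell)$ by $(d+2\ell,\kappa-\ell,0)$ leaves $a$, $b$ and $Z$ unchanged and does not increase $K$. It is therefore enough to treat $\ell=0$.

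Let $F\in\cE_\tau$ be admissible. With $u_z$ as in the proof of Lemma \ref{l-ray}, put
$$
A=\sum_{z\in\Lambda_0}\omega_0(z)|F(z)|,\qquad \Psi=\sum_{z\in\Lambda_0}\omega_0(z)F(z)\,u_z.
$$
Regard $s$ as the latitude on $\S^{d+1}$. Then $W\,ds$ is proportional to the volume element, and $u_{\lambda+2i}$ is the zonal harmonic of degree $2i$ that equals one on the equator. By \eqref{eq-norm}, $\Psi$ is a multiple of the spherical convolution of $\psi_F$ with the uniform measure on the equator. So \eqref{eq-PW} shows that $\Psi(s)=0$ for $s\ge\tau$.

By \eqref{eq-energy}, $|u_z|\le1/W$ for $z\in\Lambda_0$, and hence $|\Psi|\le A/W$. Also $\cos^{-d}s\le1+d\,s^2$ when $d\,s^2\le1$, and $d\le K^2$. For $z\in\Lambda_0$ we obtain
$$
|F(z)|=\frac2\pi\Big|\int\Psi u_zW\Big|\le\frac{2A}\pi\int_0^\tau\frac{ds}{\cos^ds}\le\frac{2A\tau}\pi\Big(1+\frac{\tau^2K^2}3\Big).
$$
There are $n=\lceil\kappa/2\rceil$ points of $\Lambda_0$ below $Z$. Their weights telescope, and $\Gamma(u+1/2)\le\sqrt u\,\Gamma(u)$, so
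$$
\sum_{z\in\Lambda_0,\,z<Z}\omega_0(z)=\frac{2\,\Gamma(n+\frac12)\,\Gamma(n+\mu+\frac12)}{\Gamma(n)\,\Gamma(n+\mu)}\le\sqrt{(\kappa+1)(\kappa+d)}\le\sqrt2\,K.
$$
The terms with $z<Z$ thus contribute to $A$ at most
$$
\frac{2\sqrt2}\pi\,(0.505)\Big(1+\frac{0.505^2}3\Big)A\le\frac A2.
$$
All other terms of $L_0(F)$ are nonnegative, so $L_0(F)\ge0$.

\medskip
(iii) Let $\gamma=\pi/\theta$, so that $\gamma\le K$. Take $v(s)=\cos\gamma s$ on $[0,\theta/2]$ and $v=0$ beyond. Since $W$ is strictly decreasing,
$$
\int(v'^2-\gamma^2v^2)\,W=-\gamma^2\int_0^{\theta/2}\cos(2\gamma s)\,W(s)\,ds<0.
$$
Lemma \ref{l-ray} gives $N(d,\kappa,\theta)>d+2\kappa+1$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t-two}}]
Here $d=2$ and $j=1$, so $\lambda=1$, $Z=\kappa+1$, $K^2=Z^2-1$ and $W=\cos^2$.

Suppose that $\theta>\pi/Z$, and let $\gamma=\pi/\theta$. On $[0,\theta/2]$, the function $v(s)=\cos(\gamma s)/\cos s$ satisfies $\cL v=(\gamma^2-1)v$ and $v'(0)=v(\theta/2)=0$. Extend it by zero. Then $\int v'^2W=(\gamma^2-1)\int v^2W<K^2\int v^2W$, and Lemma \ref{l-ray} gives $N(2,\kappa,\theta)>2\kappa+3$.

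Suppose now that $\theta\le\pi/Z$. Let $f\in\cP_\theta(\S^{2\kappa+3})$ and $\psi=I^\kappa f$. By \eqref{eq-psi},
$$
g(s):=\psi(\cos s)\sin s=\sum_{n\ge0}c_n\sin\big((n+1)s\big),\qquad c_n\ge0\ \text{ for }n\ge Z-1.
$$
Since $g$ vanishes on $[\pi/Z,\pi]$, for every integer $m\ge1$ we have
$$
\int_0^{\pi/Z}g(s)\sin(mZs)\,ds=\frac\pi2\,c_{mZ-1}\ge0.
$$
For $0\le r<Z$ we also have
$$
\int_0^{\pi/Z}\cos(rs)\sin(mZs)\,ds=\frac{mZ\,\big(1-(-1)^m\cos(r\pi/Z)\big)}{m^2Z^2-r^2}\ge0.
$$
The functions $\sin(mZs)$ form an orthogonal basis of $L^2(0,\pi/Z)$. Parseval's identity therefore gives $\int_0^\pi g(s)\cos(rs)\,ds\ge0$ for $0\le r<Z$.

By \eqref{eq-conn} with $\mu=0$, the function $C_\ell^{1/2}(\cos s)$ is a nonnegative combination of the $\cos rs$ with $0\le r\le\ell$. So the $2$-Schoenberg coefficients of $\psi$ are nonnegative for $\ell<\kappa$. For $\ell\ge\kappa$ they are nonnegative by \eqref{eq-psi} and \eqref{eq-conn}. Hence $\psi\in\cP(\S^2)$, and Proposition \ref{p-k} completes the proof.
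\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t-pos}}]
By Proposition \ref{p-k}, there is $f\in\cP_\tau(\S^D)$ with $I^\kappa f\notin\cP(\S^d)$. Its convolutions on $\S^D$ with $g_\delta$, normalized to have integral one, are smooth members of $\cP_{\tau+\delta}(\S^D)$. They converge uniformly to $f$ as $\delta\to0$. We may thus assume that $f$ is smooth, and still has range less than $\theta$. Then $Mg_\theta\ge|f|$ for a large constant $M$.

Let $\Omega_k(t)$ be the mean of $\cos(t\xi_1)$ over the unit vectors $\xi\in\R^k$. It is a smooth nonconstant member of $\cP(\R^k)$, and $|\Omega_k|\le\Omega_k(0)=1$. Let $w\in\cP(\R^k)$ be the self-convolution of a nonnegative radial $C^\infty$ function of compact support, normalized by $w(0)=1$. The functions
$$
\varphi_\varepsilon(x,t)=\big(Mg_\theta(x)+f(x)\,\Omega_k(t)\big)\,w(\varepsilon t),\qquad\varepsilon>0,
$$
are nonnegative, compactly supported, $C^\infty$ members of $\cP_\theta(\S^D\times\R^k)$.

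Some $d$-Schoenberg coefficient of $I^\kappa f$ equals $-\beta<0$. The corresponding $d$-Schoenberg function of $I_1^\kappa\varphi_\varepsilon$ is $(\alpha-\beta\,\Omega_k(t))\,w(\varepsilon t)$, with $\alpha$ independent of $\varepsilon$. Fix $t$ with $\Omega_k(t)<1$. For small $\varepsilon$, the value of this function at $t$ exceeds its value at zero, so it is not positive definite. This proves the first assertion.

The upper bounds in Theorems \ref{t-main}, \ref{t-one} and \ref{t-two} pass to any subclass. Each lower bound was obtained with a range strictly smaller than $\theta$, either from Lemma \ref{l-ray} or from Theorem \ref{t-one}(i), which holds for every range. So the first assertion applies to all of them.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t-I3}}]
For a continuous, compactly supported $\phi$, write $J\phi(t)=\int_t^\infty v\phi(v)\,dv$. Polar coordinates give
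$$
J^\kappa\phi(\|y\|)=(2\pi)^{-\kappa}\int_{\R^{2\kappa}}\phi(\|(y,y')\|)\,dy',\qquad y\in\R^{k-2\kappa}.
$$
Taking Fourier transforms, we see that $\phi\in\cP(\R^k)$ implies $J^\kappa\phi\in\cP(\R^{k-2\kappa})$. The $d$-Schoenberg functions of $I_3^\kappa\varphi$ are the images under $J^\kappa$ of those of $I_1^\kappa\varphi$. This proves sufficiency.

If $D<N(d,\kappa,\theta)$, take $f\in\cP_\theta(\S^D)$ with $I^\kappa f\notin\cP(\S^d)$, and let $\varphi(x,t)=f(x)w(t)$ with $w$ as in the preceding proof. Then $I_3^\kappa\varphi(\cdot,0)$ is a positive multiple of $I^\kappa f$, so $I_3^\kappa\varphi\notin\cP(\S^d\times\R^{k-2\kappa})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Beatson and zu Castell(2016)]{BzC16}
Beatson, R. K. and zu Castell, W. (2016). One-step recurrences for stationary random fields on the sphere. \emph{SIGMA}, 12:043.

\bibitem[Beatson and zu Castell(2017)]{BzC17}
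Beatson, R. K. and zu Castell, W. (2017). Dimension hopping and families of strictly positive definite zonal basis functions on spheres. \emph{J. Approx. Theory}, 221:22--37.

\bibitem[Berg and Porcu(2017)]{BP}
Berg, C. and Porcu, E. (2017). From Schoenberg coefficients to Schoenberg functions. \emph{Constr. Approx.}, 45:217--241.

\bibitem[Bingham and Symons(2019)]{BS}
Bingham, N. H. and Symons, T. L. (2019). Dimension walks on $\S^d\times\R$. \emph{Statist. Probab. Lett.}, 147:12--17.

\bibitem[Cheeger et~al.(1982)]{CGT}
Cheeger, J., Gromov, M. and Taylor, M. (1982). Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. \emph{J. Differential Geom.}, 17:15--53.

\bibitem[Donoho and Stark(1989)]{DS}
Donoho, D. L. and Stark, P. B. (1989). Uncertainty principles and signal recovery. \emph{SIAM J. Appl. Math.}, 49:906--931.

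\bibitem[Furrer et~al.(2006)]{FGN}
Furrer, R., Genton, M. G. and Nychka, D. (2006). Covariance tapering for interpolation of large spatial datasets. \emph{J. Comput. Graph. Statist.}, 15:502--523.

\bibitem[Ge(2026)]{Ge}
Ge, Y. (2026). Optimal differentiability of isotropic positive definite functions on even-dimensional spheres. arXiv:2608.26092.

\bibitem[Gneiting(2002)]{Gne}
Gneiting, T. (2002). Compactly supported correlation functions. \emph{J. Multivariate Anal.}, 83:493--508.

\bibitem[Gorbachev et~al.(2021)]{GIT}
Gorbachev, D. V., Ivanov, V. I. and Tikhonov, S. Yu. (2021). Logan's problem for Jacobi transforms. arXiv:2112.05802.

\bibitem[Logan(1983)]{Log}
Logan, B. F. (1983). Extremal problems for positive-definite bandlimited functions, I and II. \emph{SIAM J. Math. Anal.}, 14:249--257.

\bibitem[Lopez de Prado et~al.(2022)]{LPP}
Lopez de Prado, M., Peron, A. P. and Porcu, E. (2022). Dimension walks on generalized spaces. arXiv:2205.04879.

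\bibitem[Matheron(1965)]{Mat}
Matheron, G. (1965). \emph{Les Variables R\'egionalis\'ees et Leur Estimation}. Masson, Paris.

\bibitem[Olver et~al.(2010)]{DLMF}
Olver, F. W. J., Lozier, D. W., Boisvert, R. F. and Clark, C. W., editors (2010). \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press.

\bibitem[Peled et~al.(2011)]{PYY}
Peled, R., Yadin, A. and Yehudayoff, A. (2011). The maximal probability that $k$-wise independent bits are all 1. \emph{Random Structures Algorithms}, 38:502--525.

\bibitem[Pr\'ekopa(1990)]{Pre}
Pr\'ekopa, A. (1990). The discrete moment problem and linear programming. \emph{Discrete Appl. Math.}, 27:235--254.

\bibitem[Schoenberg(1942)]{Sch}
Schoenberg, I. J. (1942). Positive definite functions on spheres. \emph{Duke Math. J.}, 9:96--108.

\bibitem[Szeg\H{o}(1975)]{Sze}
Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, fourth edition. American Mathematical Society, Providence.

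\bibitem[Tr\"ubner and Ziegel(2017)]{TZ}
Tr\"ubner, M. and Ziegel, J. F. (2017). Derivatives of isotropic positive definite functions on spheres. \emph{Proc. Amer. Math. Soc.}, 145:3017--3031.

\bibitem[Wendland(1995)]{Wen}
Wendland, H. (1995). Piecewise polynomial, positive definite and compactly supported radial functions of minimal degree. \emph{Adv. Comput. Math.}, 4:389--396.

\bibitem[Yudin(1997)]{Yud}
Yudin, V. A. (1997). Lower bounds for spherical designs. \emph{Izv. Math.}, 61:673--683.

\end{thebibliography}
\end{document}
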